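\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\co}{\operatorname{co}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\begin{frontmatter}

\title{A coercive Palais--Smale type condition for optimal control problems}
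\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a nonconvex optimal control problem with a fixed initial state, whose
data are $C^1$ in the state and satisfy bounds uniform in the control. Coron,
Deng and Zhang proved that an optimal pair exists if every Palais--Smale
sequence at the infimum has a subsequence converging in the Ekeland metric. We
prove existence under a strictly weaker condition (Theorem~\ref{thm1}). It
concerns only those sequences along which a rescaled second variation becomes
coercive, and it asks only for convergence of states and costs. For compact
control sets and data of class $C^2$ in the state, we also treat lower
semicontinuous terminal costs and closed terminal constraints, without a
constraint qualification (Theorem~\ref{thm2}). In that setting, a uniform bound
on the positive index of the second variation implies existence
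(Proposition~\ref{prop1}). For holomorphic control-affine systems with
plurisuperharmonic state costs, we characterize the compact control sets and
continuous control costs for which the relaxed minimum is always attained by an
ordinary control (Proposition~\ref{prop2}).
\end{abstract}

\begin{keyword}
Optimal control \sep Palais--Smale-type condition \sep Existence of optimal pairs
\sep Second variation
\MSC[2020] 49J15 \sep 49J30 \sep 49J45
\end{keyword}

\end{frontmatter}

\section{Introduction}

When the Filippov--Cesari convexity condition \cite{Cesari} fails, a minimizing
sequence of controls may oscillate and converge only to a relaxed control. There
are two main ways to obtain an ordinary optimal control nevertheless.

The first is to prove that every relaxed minimizer is ordinary, usually by means
of the maximum principle; see \cite{Lou09}. The second is to find one ordinary
minimizer among many relaxed ones, using Lyapunov's convexity theorem, extreme
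points or Baire category. This works for systems linear in the state
\cite{Neustadt}, for such systems with costs concave in the state
\cite{Balder,CC,Raymond}, and for concave differential inclusions \cite{BP}.
Other structural conditions are given in \cite{PT,Sussmann}.

Recently, Coron, Deng and Zhang \cite{CDZ} expressed the first approach as a
compactness condition of Palais--Smale ((PS)) type. The purpose of this paper is
to weaken their condition so far that it also produces results of the second
kind, including results for systems that are neither linear nor concave.

The problem is the one considered in \cite{CDZ}. Fix $T>0$, $x_0\in\RR^n$ and a
nonempty separable metric space $U$. Let $\cU$ be the set of measurable maps
$u:[0,T]\to U$, identified when equal a.e.
\begin{description}
\item[$(P)$] Minimize
\[
J(u)=\int_0^T f^0(t,x(t),u(t))\,dt+h(x(T))
\]
over $u\in\cU$, where the state $x=x_u$ solves
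\begin{equation}\label{cs}
\dot x(t)=f(t,x(t),u(t))\quad\text{a.e. }t\in(0,T),\qquad x(0)=x_0 .
\end{equation}
\end{description}
If $u$ is a minimizer, we call $u$ an optimal control and $(u,x_u)$ an optimal
pair. The Ekeland metric on $\cU$ is $d(u,v)=|\{t\mid u(t)\ne v(t)\}|$, where
$|E|$ is the Lebesgue measure of $E$.

A (PS) sequence is a sequence of controls whose costs converge and which satisfy
the maximum principle up to an error tending to zero. By
\cite[Theorem~2.1]{CDZ}, an optimal pair exists if every (PS) sequence at the
level $\inf J$ has a $d$-convergent subsequence. This result has three
restrictions (see Remark~\ref{remcomp} for the first two):
\begin{itemize}
\item[1)] its hypothesis forces every relaxed minimizer to be ordinary, so it
fails already for $\dot x=u\in\{-1,1\}$, $x(0)=0$, $J=x(T)^2$;
\item[2)] its hypothesis is never satisfied if $U$ has no isolated point;
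\item[3)] the terminal state is free.
\end{itemize}

We show that most (PS) sequences may be disregarded. There is always one along
which the second variation of the relaxed cost, multiplied by a factor that keeps
the error in the maximum principle bounded, becomes coercive in $L^2$. It
suffices to know that the states and costs of these sequences converge to those
of a control (Theorem~\ref{thm1}). The gain comes from the compactness of second
variations: they can become coercive on an infinite-dimensional space only if
their positive part has unbounded dimension and dominates both the negative part
and the error in the maximum principle. For compact $U$ and $C^2$ data, this
observation lets us allow terminal constraints (Theorem~\ref{thm2}) and gives a
criterion that can be checked (Proposition~\ref{prop1}). The criterion covers the
$C^2$, bounded-control case of the linear and concave results above. It also
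leads to a necessary and sufficient substitute for convexity in a class of
holomorphic problems (Proposition~\ref{prop2}). We do not treat unbounded
controls, and we do not claim that our condition is necessary for an individual
problem.

Several ideas used here come from earlier work. Restricting the (PS) condition to
sequences with second-order information goes back to Lions \cite{Lions87} and
Fang and Ghoussoub \cite{FG}; for minimizing sequences, see \cite{BoP}. In those
works the information is a bound on the negative part of the Hessian, whereas we
need strict positivity in infinitely many directions. The role of extreme relaxed
minimizers was stressed by Balder \cite{Balder}. Linear perturbations, and in
particular Stegall's principle \cite{Stegall}, have been used to obtain bang-bang
controls in \cite{DW,MN}. Subtracting a small strictly convex function is the
classical device behind the weak maximum principle, and finite-rank reductions of
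quadratic test functions are familiar from viscosity solutions in Hilbert spaces
\cite{Lions89}. Second variations along relaxed directions are studied in
\cite{Lou10}, and the link between multipliers and exact attainment of terminal
constraints by ordinary controls is due to Warga \cite{Warga}.

Section~\ref{smain} states the results, Section~\ref{sex} contains three
examples, and Section~\ref{sproofs} contains the proofs.

\section{Main results}\label{smain}

\subsection{The coercive (PS)-type condition}

Our standing assumption is that of \cite{CDZ}, without the equicontinuity of
$\nabla_xf^0$ required there. Write $F=(f,f^0)$.
\begin{description}
\item[(A)] The map $F:[0,T]\times\RR^n\times U\to\RR^{n+1}$ is measurable in $t$
and $C^1$ in $x$. For a.e.\ $t$, both $F$ and $\nabla_xF$ are continuous in
$(x,u)$. There is $K>0$ with $|\nabla_xf(t,x,u)|\le K$ and $|F(t,0,u)|\le K$, and
$\nabla_xf^0$ is bounded for bounded $x$, uniformly in $(t,u)$. The function
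$h:\RR^n\to\RR$ is $C^1$.
\end{description}
Let $H(t,x,p,u)=pf(t,x,u)-f^0(t,x,u)$, where $p$ is a row vector. For $u\in\cU$,
let $p_u$ solve $\dot p=-\nabla_xH(t,x_u,p,u)$, $p(T)=-\nabla h(x_u(T))$. As in
\cite[Definition~2.1]{CDZ}, we consider sequences $\{u_k\}\subset\cU$ such that
$J(u_k)\to C$ and
\begin{equation}\label{ps}
\sup_{u\in\cU}\int_0^T\big[H(t,x_{u_k},p_{u_k},u)-H(t,x_{u_k},p_{u_k},u_k)\big]dt
\longrightarrow0 .
\end{equation}
We call them \emph{(PS) sequences at the level $C$}.

We describe relaxed controls by the vector fields they generate. Let
$R=(1+|x_0|)e^{KT}$, let $B=\{x\in\RR^n\mid |x|\le R+1\}$, and set
\[
\VV=L^2(B;\RR^{n+1}),\qquad \HH=L^2(0,T;\VV).
\]
The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\wto$ denote the norm,
the inner product and weak convergence in $\HH$. We write $\xi=(f_\xi,f^0_\xi)$
for $\xi\in\HH$. A control $u$ defines $F_u\in\HH$ by $F_u(t,x)=F(t,x,u(t))$. Put
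\[
\cO=\{F_u\mid u\in\cU\},\qquad \cR=\overline{\co}\,\cO .
\]
The elements of $\cR$ are the \emph{relaxed controls}, and those of $\cO$ are
called \emph{ordinary}.

A sequence converging in $\HH$ has a subsequence converging in $\VV$ for a.e.\
$t$. Hence every $\mu\in\cR$ satisfies
\begin{equation}\label{ptw}
\mu(t)\in\overline{\co}\,\{F(t,\cdot,v)\mid v\in U\}\subset\cK\quad\text{for a.e. }t.
\end{equation}
Here $\cK$ is the set of maps on $B$ that obey the Lipschitz bounds and the bound
at $x=0$ given by (A). It is convex and compact in $\VV$, and convergence in
$\cK$ is uniform convergence. Thus $\mu$ has a unique trajectory
$z_\mu=(x_\mu,x_\mu^0)$, defined by
\[
\dot z_\mu(t)=\mu(t,x_\mu(t)),\qquad z_\mu(0)=(x_0,0),
\]
and $|x_\mu|\le R$ by Gronwall's inequality. We set
$J(\mu)=x^0_\mu(T)+h(x_\mu(T))$ and $z_u=z_{F_u}$. The next lemma collects
standard facts.

\begin{lemma}\label{lem1}
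Assume (A).
\begin{itemize}
\item[(i)] The set $\cR$ is weakly compact, and each of its elements is the weak
limit of a sequence in $\cO$. If $\mu_1,\dots,\mu_N\in\cR$ and
$\theta_1,\dots,\theta_N:[0,T]\to[0,1]$ are measurable with sum $1$, then
$\sum_j\theta_j\mu_j\in\cR$.
\item[(ii)] If $\mu_k\wto\mu$ in $\cR$, then $z_{\mu_k}\to z_\mu$ uniformly.
\item[(iii)] One has $\min_\cR J=\inf_\cU J$. For every minimizing sequence
$\{v_k\}\subset\cU$ there is a (PS) sequence $\{u_k\}$ at this level with
$d(u_k,v_k)\to0$, and hence with $\|F_{u_k}-F_{v_k}\|\to0$.
\end{itemize}
\end{lemma}

The two-sided directions at $\mu\in\cR$ form the vector space
\[
\cT(\mu)=\{\xi\in\HH\mid \mu+s\xi\in\cR\text{ and }\mu-s\xi\in\cR\text{ for some }s>0\}.
\]
By Lemma~\ref{lem1}(i), it is stable under multiplication by functions in
$L^\infty(0,T)$. For $\Phi:\cR\to\RR$ and $\xi\in\cT(\mu)$, define the
\emph{defect} and the \emph{second variation}
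\begin{align*}
\delta_\Phi(\mu)&=\sup_{\nu\in\cR}\ \limsup_{s\to0^+}
\frac{\Phi(\mu)-\Phi(\mu+s(\nu-\mu))}{s},\\
Q_\Phi(\mu;\xi)&=\liminf_{s\to0^+}
\frac{\Phi(\mu+s\xi)+\Phi(\mu-s\xi)-2\Phi(\mu)}{s^2}.
\end{align*}
No second derivatives are needed here. For $C^2$ data, Lemma~\ref{lemvar}
expresses these quantities through the Hamiltonian; in particular, $\delta_J$ is
then the relaxed form of the supremum in \eqref{ps}.

\begin{definition}\label{def1}
A (PS) sequence $\{u_k\}$ is called coercive if there are $\bar\mu,\mu_k\in\cR$
and positive numbers $\gamma_k\to0$ such that
\begin{itemize}
\item[(a)] $F_{u_k}\wto\bar\mu$ and $\|\mu_k-\bar\mu\|\to0$;
\item[(b)] $\sup_k\delta_J(\mu_k)/\gamma_k<+\infty$;
\item[(c)] whenever $\xi_k\in\cT(\mu_k)$ and $\xi_k\wto\xi$ along a subsequence,
one has, along that subsequence,
\[
\liminf_{k}\frac{Q_J(\mu_k;\xi_k)}{\gamma_k}\ge\|\xi\|^2 .
\]
\end{itemize}
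Problem $(P)$ satisfies the coercive (PS)-type condition at $C\in\RR$ if, for
each coercive (PS) sequence $\{u_k\}$ at the level $C$, there is $u\in\cU$ such
that $z_{u_k}\to z_u$ uniformly.
\end{definition}

\subsection{Main results}

\begin{theorem}\label{thm1}
Assume (A), and let $C=\inf_{\cU}J$. Then there is a coercive (PS) sequence at
the level $C$. Consequently, if $(P)$ satisfies the coercive (PS)-type condition
at $C$, then $(P)$ has an optimal pair.
\end{theorem}

\begin{remark}\label{remcomp}
Suppose that the condition of \cite{CDZ} holds at $C=\inf_\cU J$, that is, every
(PS) sequence at this level has a $d$-convergent subsequence. Then every weak
limit of the fields $F_{u_k}$ of such a sequence is ordinary. So the coercive
(PS)-type condition holds, and Theorem~\ref{thm1} contains
\cite[Theorem~2.1]{CDZ}. Example~\ref{ex1} shows that the inclusion is strict. By
Lemma~\ref{lem1}, every relaxed minimizer is such a weak limit, which proves
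assertion 1) of the Introduction.

To prove 2), suppose in addition that $U$ has no isolated point, and let $\bar u$
be optimal. Let $v_k(t)$ be the first term of a fixed dense sequence in $U$ whose
distance from $\bar u(t)$ lies in $(0,1/k)$. By dominated convergence,
$F_{v_k}\to F_{\bar u}$, so $\{v_k\}$ is minimizing. By Lemma~\ref{lem1}(iii), it
has a $d$-convergent subsequence, whose limit can only be $\bar u$. This is
impossible because $d(v_k,\bar u)=T$.
\end{remark}

\begin{remark}
The coercive (PS)-type condition at the infimum also holds if $U$ is compact and
the sets $\{(f(t,x,v),y)\mid v\in U,\ y\ge f^0(t,x,v)\}$ are convex. Indeed, by
\eqref{ptw} and Filippov's selection lemma \cite{Cesari}, each relaxed minimizer
$\bar\mu$ then has the state of some $u\in\cU$ whose running cost is a.e.\ not
larger. Minimality gives $z_u=z_{\bar\mu}$.
\end{remark}

We turn to terminal constraints and to the verification of the condition. For
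both we use the following assumption.
\begin{description}
\item[(B)] The space $U$ is compact and $F$ is as in (A). For a.e.\ $t$, the
derivative $\nabla_x^2F$ exists and is continuous in $(x,u)$; it is bounded for
bounded $x$, uniformly in $(t,u)$. The function $h:\RR^n\to(-\infty,+\infty]$ is
only lower semicontinuous, and $C:=\min_\cR J<+\infty$.
\end{description}
The minimum exists by parts (i) and (ii) of Lemma~\ref{lem1}, which do not
involve $h$. It is finite if some control has finite cost. A closed terminal
constraint is imposed by setting $h=+\infty$ outside the target. Now $C$ may be
smaller than $\inf_\cU J$; a control with $J(u)=C$ is optimal and shows that
there is no such gap.

Under (B), relaxed controls are $C^2$ in $x$ (Lemma~\ref{lemvar}). Given
$\mu\in\cR$ and a row vector $\psi=(\pi,\lambda)\in\RR^n\times\RR$, let $p$ solve
\[
\dot p=-p\nabla_xf_\mu(t,x_\mu)+\lambda\nabla_xf_\mu^0(t,x_\mu),\qquad p(T)=-\pi .
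\]
For $\xi$ in the linear span of $\cR$, put
$H^\xi(t,x)=p(t)f_\xi(t,x)-\lambda f_\xi^0(t,x)$, and let $X_\xi$ solve
\[
\dot X_\xi=\nabla_xf_\mu(t,x_\mu)X_\xi+f_\xi(t,x_\mu),\qquad X_\xi(0)=0 .
\]
Define
\begin{align}
\delta(\mu,\psi)&=\sup_{\nu\in\cR}\int_0^TH^{\nu-\mu}(t,x_\mu)\,dt,\notag\\
q_{\mu,\psi}(\xi)&=-\int_0^T\Big[\nabla_x^2H^\mu(t,x_\mu)(X_\xi,X_\xi)
+2\nabla_xH^\xi(t,x_\mu)X_\xi\Big]dt.\label{q}
\end{align}
We also use the linear map $D_\mu:\cT(\mu)\to\RR^{n+1}$ given by
$D_\mu\xi=\frac{d}{ds}z_{\mu+s\xi}(T)\big|_{s=0}$, and the closed set
\[
S=\{(x,x^0)\in\RR^n\times\RR\mid x^0+h(x)\le C\}.
\]
A vector $\psi=(\pi,\lambda)$ is \emph{normal} to $S$ at $\hat z\in S$ if
$\psi\cdot(z-\hat z)\le o(|z-\hat z|)$ as $z\to\hat z$ in $S$. Since $S$ is
stable under decreasing $x^0$, this implies $\lambda\ge0$.

\begin{definition}\label{def2}
Assume (B). We call $\{(\mu_k,\psi_k)\}\subset\cR\times\RR^{n+1}$ a (PS) sequence
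with multipliers, with limit $\bar\mu$, if
\[
\|\mu_k-\bar\mu\|\to0,\qquad J(\bar\mu)=C,\qquad |\psi_k|=1,\qquad
\delta(\mu_k,\psi_k)\to0,
\]
and $\psi_k$ is normal to $S$ at a point $\hat z_k$, where
$\hat z_k\to z_{\bar\mu}(T)$. It is called coercive if there are positive numbers
$\gamma_k\to0$ such that $\delta(\mu_k,\psi_k)/\gamma_k$ is bounded and, along
every subsequence,
\begin{equation}\label{coer}
\xi_k\in\cT(\mu_k),\quad D_{\mu_k}\xi_k=0,\quad \xi_k\wto\xi
\quad\Longrightarrow\quad
\liminf_k\frac{q_{\mu_k,\psi_k}(\xi_k)}{\gamma_k}\ge\|\xi\|^2 .
\end{equation}
\end{definition}

\begin{theorem}\label{thm2}
Assume (B). Suppose that the limit $\bar\mu$ of each coercive (PS) sequence with
multipliers, if there is any, satisfies $z_{\bar\mu}=z_u$ for some $u\in\cU$.
Then $(P)$ has an optimal pair, and its cost is $C=\min_\cR J$.
\end{theorem}

The next result excludes coercive sequences with a non-ordinary limit. It allows
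the Hamiltonian to have several maximizers at all times, in contrast with
\cite[Proposition~2.1]{CDZ}.

\begin{proposition}\label{prop1}
Assume (B) and the following condition.
\begin{itemize}
\item[(H)] Every (PS) sequence with multipliers whose limit is not ordinary has a
subsequence for which there are integers $M\ge1$, $N\ge0$, a constant $L\ge0$,
and directions $\eta_k^1,\dots,\eta_k^M\in\cT(\mu_k)$, with the following two
properties. First, $\eta_k^j\wto\eta^j$, where $\eta^1\neq0$. Second, for each
$k$,
\begin{equation}\label{H}
\sum_{j=1}^Mq_{\mu_k,\psi_k}(\phi\eta_k^j)\le L\,\delta(\mu_k,\psi_k)\,\|\phi\|_{L^1}^2
\end{equation}
for all $\phi$ in some subspace of $L^\infty(0,T)$ of codimension at most $N$.
\end{itemize}
Then there are controls of cost $C$, and every relaxed minimizer is the weak
limit of a sequence $\{F_{u_j}\}$ with $J(u_j)=C$. If $h$ is $C^1$, then $(P)$
satisfies the coercive (PS)-type condition at $C$.

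Condition (H) holds in particular if the positive index of $q_{\mu_k,\psi_k}$ on
$\cT(\mu_k)$ is bounded along each of the sequences in question.
\end{proposition}

Here the positive index of a quadratic form is the supremum of the dimensions of
the subspaces on which it is positive definite.

\begin{remark}
Assume (B), with $f=A(t)x+b(t,u)$ and $f^0=g(t,x)+\ell(t,u)$, where $g(t,\cdot)$
is concave. Every $\xi\in\cT(\mu)$ is then independent of $x$, so
$q_{\mu,\psi}(\xi)=\lambda\int_0^T\nabla_x^2g(X_\xi,X_\xi)\,dt\le0$ for
$\lambda\geq0$. Thus, within (B), the linear and concave problems of
\cite{Balder,CC,Neustadt,Raymond} belong to the case of index zero.
\end{remark}

Our last result uses \eqref{H} with $M=2$. Fix a nonempty compact set
$U\subset\CC^m$ and a continuous function $\ell:U\to\RR$. We call $(P)$ a
\emph{holomorphic problem over $(U,\ell)$} if $n$ is even, $\RR^n=\CC^{n/2}$,
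(B) holds,
\[
f=a_0(t,x)+\sum_{j=1}^mu_ja_j(t,x),\qquad f^0=g(t,x)+\ell(u),
\]
and the following is true for a.e.\ $t$ on a fixed neighborhood of the closure of
$\{x_u(s)\mid u\in\cU,\ s\in[0,T]\}$: the maps $a_j(t,\cdot)$ are holomorphic,
and $g(t,\cdot)$ is plurisuperharmonic, that is,
\begin{equation}\label{psh}
\nabla_x^2g(X,X)+\nabla_x^2g(iX,iX)\le0\qquad\text{for all }X .
\end{equation}
Let $\Gamma=\co\{(v,\ell(v))\mid v\in U\}$. The convex envelope of $\ell$ is
$\ell^{**}(y)=\min\{\sigma\mid(y,\sigma)\in\Gamma\}$, $y\in\co U$. We call $y$ a
\emph{contact point} if $y\in U$ and $\ell(y)=\ell^{**}(y)$.

\begin{proposition}\label{prop2}
For $U$ and $\ell$ as above, the following are equivalent.
\begin{itemize}
\item[(i)] In every holomorphic problem over $(U,\ell)$, some $u\in\cU$ satisfies
$J(u)=\min_\cR J$.
\item[(ii)] Every $y\in\co U$ is a contact point or is the center of a disc
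$\{y+\zeta e\mid\zeta\in\CC,\ |\zeta|\le1\}\subset\co U$, with $e\ne0$, on which
$\ell^{**}$ is real affine.
\end{itemize}
\end{proposition}

The usual convexity hypothesis asks that every $y\in\co U$ be a contact point.
Condition (ii) also holds for the unit sphere and the torus
$\{|u_1|=\dots=|u_m|=1\}$ with $\ell=0$, and for $\ell(u)=(|u|^2-1)^2$ on
$\{|u|\le2\}$. When $\ell=0$, it says that $U$ contains all complex extreme
points of $\co U$ in the sense of Thorp and Whitley \cite{TW}.

\section{Examples}\label{sex}

\subsection{An example satisfying only the coercive (PS)-type condition}

\begin{example}\label{ex1}
Let $r\ge2$, $\RR^n=\CC^r$ and $U=\{u\in\CC\mid|u|=1\}$. Consider
\[
\dot x_1=u,\qquad \dot x_j=b_j(t,x_1,\dots,x_{j-1})\quad(2\le j\le r),\qquad x(0)=0,
\]
with $J(u)=|x(T)|^2$. Each $b_j$ is a complex polynomial in $x_1,\dots,x_{j-1}$
without constant term, whose coefficients are bounded measurable functions of
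$t$. Then $\inf J=0$, and the coercive (PS)-type condition holds at $0$. Hence
some control with $|u|=1$ returns the state to the origin at time $T$. The
condition of \cite{CDZ} fails at $0$.
\end{example}

\begin{proof}
The system is triangular, so all states stay in a fixed ball. Cutting off the
$b_j$ outside a larger ball gives (A) and (B) and does not change the states.
Relaxed controls are obtained by replacing $u$ with a measurable $y$ such that
$|y|\le1$. The choice $y=0$ has cost zero and is not ordinary. Hence $\inf J=0$,
and the condition of \cite{CDZ} fails by Remark~\ref{remcomp}.

To check (H), let $\mu_k$ correspond to $y_k$, where $y_k\to\bar y$ in $L^2$ and
$|\bar y|<1$ on a set of positive measure. For some $\epsilon>0$ and all large
$k$, the sets $E_k=\{|y_k|\le1-\epsilon\}$ have measure at least $\epsilon$. Let
$\eta_k^1,\eta_k^2\in\cT(\mu_k)$ correspond to the variations $1_{E_k}$ and
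$i1_{E_k}$ of $y_k$. Along a subsequence they have nonzero weak limits. The
linearized equation is complex linear, so $X_{\phi\eta_k^2}=iX_{\phi\eta_k^1}$
for real $\phi$. Moreover, $H^{\eta_k^j}$ does not depend on $x$, and $H^{\mu_k}$
is the real part of a holomorphic function near the state. By \eqref{q},
\[
q_{\mu_k,\psi_k}(\phi\eta_k^1)+q_{\mu_k,\psi_k}(\phi\eta_k^2)=0 .
\]
So (H) holds with $M=2$ and $N=L=0$, and Proposition~\ref{prop1} applies.
\end{proof}

\begin{remark}
Suppose that $b_2(t,\cdot)$ has degree at least two. The system is then not
linear in the state, as \cite{Balder,Neustadt,Raymond} require in the results
mentioned above, and its velocity sets have no local affine selections, as
required in \cite{BP}. These sets are circles, so the convexity condition fails.
Along every relaxed minimizer the adjoint arc vanishes, so the maximum principle
excludes no control value. Weakening the metric in \cite{CDZ} would not be enough
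either: by Lemma~\ref{lem1} there is a (PS) sequence whose states tend to zero,
and zero is not the state of any control. Finally, the conclusion is false for
$U=\{-1,1\}$ and $b_2=x_1^2$, since then $x_2(T)>0$ for every control.
\end{remark}

\subsection{An example with terminal constraints}

\begin{example}\label{ex2}
Let $V\in C^2([0,T]\times\RR^m)$ satisfy $\Delta_wV(t,w)\le0$. Minimize
$\int_0^TV(t,w(t))\,dt$ subject to $|\ddot w|=1$ a.e., with $w$ and $\dot w$
prescribed at $0$ and at $T$. If some arc with $|\ddot w|\le1$ satisfies these
boundary conditions, then the minimum is attained, and it equals the minimum
under the constraint $|\ddot w|\le1$.
\end{example}

\begin{proof}
Take $x=(w,\dot w)$, let $U$ be the unit sphere of $\RR^m$, and let $h$ be $0$ at
the target and $+\infty$ elsewhere. Then (B) holds, and relaxed controls
correspond to accelerations $y$ with $|y|\le1$. Define $E_k$ as in
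Example~\ref{ex1}, and let $\eta_k^j$ correspond to the variation $1_{E_k}e_j$,
where $e_1,\dots,e_m$ is the standard basis. Then
$X_{\phi\eta_k^j}=(\omega e_j,\dot\omega e_j)$, where $\ddot\omega=\phi1_{E_k}$
and $\omega(0)=\dot\omega(0)=0$. Writing $x_{\mu_k}=(w_k,\dot w_k)$ and
$\psi_k=(\pi_k,\lambda_k)$, we get
\[
\sum_{j=1}^mq_{\mu_k,\psi_k}(\phi\eta_k^j)
=\lambda_k\int_0^T\Delta_wV(t,w_k)\,\omega^2\,dt\le0 .
\]
Proposition~\ref{prop1} gives the assertion.
\end{proof}

\subsection{The second variation at the relaxed minimizers is not enough}

\begin{example}\label{ex3}
Let $\dot x=u\in\{-1,1\}$, $x(0)=0$ and $J(u)=\int_0^Tx^4\,dt$. There is no
optimal pair, although the second variation vanishes at the only relaxed
minimizer.
\end{example}

\begin{proof}
The relaxed minimum is zero. It is attained only by the control $\bar\mu$ with
zero velocity, which is not ordinary. For $\xi\in\cT(\bar\mu)$ we have
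$J(\bar\mu+s\xi)=O(s^4)$, so $Q_J(\bar\mu;\xi)=0$.
\end{proof}

Since $\cT(\bar\mu)\ne\{0\}$ here, Theorem~\ref{thm1} would be false if
Definition~\ref{def1} required $\mu_k=\bar\mu$. For the same reason, the index
bound in Proposition~\ref{prop1} cannot be imposed at relaxed minimizers only.

\section{Proofs of the main results}\label{sproofs}

We shall use the following identity. Let $\mu,\nu\in\cR$, with $\mu$ of class
$C^1$ in $x$, and let $p$ and $H^\xi$ be associated with $(\mu,\psi)$ as in
Section~\ref{smain}. Integrating the derivative of $p\,(x_\nu-x_\mu)$ over
$[0,T]$ gives
\begin{multline}\label{incr}
\psi\cdot\big(z_\nu(T)-z_\mu(T)\big)\\
=-\int_0^T\Big[H^\nu(t,x_\nu)-H^\mu(t,x_\mu)
-\nabla_xH^\mu(t,x_\mu)(x_\nu-x_\mu)\Big]dt .
\end{multline}

\begin{proof}[Proof of Lemma~\ref{lem1}]
(i) The set $\cR$ is bounded, closed and convex in a separable Hilbert space, so
it is compact and metrizable in the weak topology. If $w_k$ alternates between
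$u,v\in\cU$ on consecutive intervals of length $1/k$, then
$F_{w_k}\wto(F_u+F_v)/2$. Hence the weak closure of $\cO$ is convex, and it
equals $\cR$. For measurable $E\subset[0,T]$, the continuous linear map
$(\mu,\nu)\mapsto1_E\mu+1_{E^c}\nu$ sends $\cO\times\cO$ into $\cO$, and
therefore $\cR\times\cR$ into $\cR$. This proves the last assertion for simple
functions $\theta_j$. The general case follows by approximation.

(ii) The arcs $z_{\mu_k}$ are uniformly Lipschitz. Let $z=(x,x^0)$ be the uniform
limit of a subsequence. For $0<\rho<1$ and fixed $t$, the map
\[
\nu\longmapsto\int_0^t\big(\text{mean of $\nu(s,\cdot)$ over the ball of center
$x(s)$ and radius $\rho$}\big)\,ds
\]
is linear and bounded on $\HH$. On $\cR$ it differs from
$\int_0^t\nu(s,x(s))\,ds$ by $O(\rho)$, uniformly in $\nu$. We may therefore pass
to the limit in the integral equation for $z_{\mu_k}$. By uniqueness, $z=z_\mu$.

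(iii) The equality of the two values, say $C$, follows from (i) and (ii). The
rest is Ekeland's argument \cite{Ekeland}, also used in \cite{CDZ}. The space
$(\cU,d)$ is complete, and $J$ is continuous on it because
$\|F_u-F_v\|^2\le(\operatorname{diam}\cK)^2d(u,v)$. Choose $\epsilon_k\to0^+$
with $J(v_k)\le C+\epsilon_k^2$. Ekeland's principle gives $u_k$ such that
$J(u_k)\le J(v_k)$, $d(u_k,v_k)\le\epsilon_k$, and
$J(v)\ge J(u_k)-\epsilon_kd(v,u_k)$ for all $v\in\cU$.

Fix $k$ and $u\in\cU$. Let $v$ equal $u$ on an interval $I$ and $u_k$ elsewhere.
Then $\sup|x_v-x_{u_k}|=O(|I|)$. By \eqref{incr} with $\mu=F_{u_k}$ and
$\psi=(\nabla h(x_{u_k}(T)),1)$, and by dominated convergence,
\begin{align*}
-\epsilon_k|I|&\le J(v)-J(u_k)\\
&=\int_I\big[H(t,x_{u_k},p_{u_k},u_k)-H(t,x_{u_k},p_{u_k},u)\big]dt+o(|I|),
\end{align*}
uniformly in the position of $I$. Sum over a partition of $[0,T]$ and let its
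mesh tend to zero. It follows that the supremum in \eqref{ps} lies in
$[0,\epsilon_kT]$.
\end{proof}

The next lemma is the main step. Its proof uses Stegall's principle in the
following form (\cite{Stegall}; see also \cite[Chapter~1, Section~4]{CLSW}): if
$\varphi$ is bounded and continuous on a nonempty, closed and bounded subset
$\cM$ of a Hilbert space, then there are vectors $b$ of arbitrarily small norm
such that $\varphi+\langle b,\cdot\rangle$ attains its minimum on $\cM$.

We fix finite-rank orthogonal projections $\Pi_k$ of $\HH$ that increase strongly
to the identity. The projection $P$ below is needed only for the approximation
statement in Proposition~\ref{prop1}; both theorems use $P=0$.

\begin{lemma}\label{lemkey}
Let $F$ be as in (A), let $\Phi:\cR\to\RR$ be weakly continuous, and let $\cM$ be
its set of minimizers. Let $\nu_0\in\cM$, let $\epsilon>0$, and let $P$ be a
finite-rank orthogonal projection of $\HH$. Then there are $\bar\mu\in\cM$,
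$\mu_k\in\cR$ and positive numbers $\gamma_k\to0$ such that
\[
\|P(\bar\mu-\nu_0)\|\le\epsilon,\qquad\|\mu_k-\bar\mu\|\to0,\qquad
\sup_k\delta_\Phi(\mu_k)/\gamma_k<+\infty,
\]
and, along every subsequence,
\[
\xi_k\in\cT(\mu_k),\quad P\xi_k=0,\quad\xi_k\wto\xi\quad\Longrightarrow\quad
\liminf_k\frac{Q_\Phi(\mu_k;\xi_k)}{\gamma_k}\ge\|\xi\|^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We choose $\bar\mu$. The set $\cM$ is nonempty, closed and
bounded. For $\Lambda>0$, Stegall's principle gives $b$ with $\|b\|\le1$ such
that
\[
\varphi(\nu)=\Lambda\|P(\nu-\nu_0)\|^2-\|\nu\|^2+\langle b,\nu\rangle
\]
attains its minimum over $\cM$ at some $\bar\mu$. From
$\varphi(\bar\mu)\le\varphi(\nu_0)$ we see that $\Lambda\|P(\bar\mu-\nu_0)\|^2$
is bounded independently of $\Lambda$. Fix $\Lambda$ so large that
$\|P(\bar\mu-\nu_0)\|\le\epsilon$. With $a=\nabla\varphi(\bar\mu)$, expanding
$\varphi$ at $\bar\mu$ gives
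\begin{equation}\label{far}
\langle a,\nu-\bar\mu\rangle+\Lambda\|P(\nu-\bar\mu)\|^2\ge\|\nu-\bar\mu\|^2
\qquad\text{for all }\nu\in\cM .
\end{equation}

\emph{Step 2.} We construct $\mu_k$. Define
\[
\Psi_k(\nu)=\langle a,\nu-\bar\mu\rangle+\Lambda\|P(\nu-\bar\mu)\|^2
-\|\Pi_k(\nu-\bar\mu)\|^2+\frac1k\|\nu-\bar\mu\|^2 .
\]
The first three terms are weakly continuous, and the last is weakly lower
semicontinuous. By \eqref{far},
\begin{equation}\label{onM}
\Psi_k(\nu)\ge\frac1k\|\nu-\bar\mu\|^2\qquad\text{for all }\nu\in\cM .
\end{equation}
Fix $k$. For $\gamma>0$, let $\nu_\gamma$ minimize $\Phi+\gamma\Psi_k$ on $\cR$.
Comparison with $\bar\mu$ gives
$\Phi(\nu_\gamma)+\gamma\Psi_k(\nu_\gamma)\le\min\Phi$. Hence
$\Psi_k(\nu_\gamma)\le0$, and $\Phi(\nu_\gamma)\to\min\Phi$ as $\gamma\to0$.
Every weak limit point $\nu$ of $\nu_\gamma$ as $\gamma\to0$ therefore belongs to
$\cM$ and satisfies $\Psi_k(\nu)\le0$. By \eqref{onM}, $\nu=\bar\mu$.

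Thus $\nu_\gamma\wto\bar\mu$, and the first three terms of $\Psi_k(\nu_\gamma)$
tend to zero. Since $\Psi_k(\nu_\gamma)\le0$, so does the fourth; that is,
$\|\nu_\gamma-\bar\mu\|\to0$. Choose $\gamma_k\in(0,1/k)$ such that
$\mu_k:=\nu_{\gamma_k}$ satisfies $\|\mu_k-\bar\mu\|\le1/k$.

\emph{Step 3.} We estimate the two variations. By minimality,
\begin{equation}\label{mini}
\Phi(\nu)-\Phi(\mu_k)\ge-\gamma_k\big(\Psi_k(\nu)-\Psi_k(\mu_k)\big)
\qquad\text{for all }\nu\in\cR .
\end{equation}
The functions $\Psi_k$ are Lipschitz on the bounded set $\cR$, uniformly in $k$.
Hence $\delta_\Phi(\mu_k)/\gamma_k$ is bounded. Now let $\xi_k\in\cT(\mu_k)$ and
$P\xi_k=0$. Adding the inequalities \eqref{mini} for $\nu=\mu_k\pm s\xi_k$, we
obtain
\[
\frac{Q_\Phi(\mu_k;\xi_k)}{\gamma_k}\ge2\|\Pi_k\xi_k\|^2-\frac2k\|\xi_k\|^2 .
\]
If $\xi_k\wto\xi$ along a subsequence, then $\xi_k$ is bounded and
$\Pi_k\xi_k\wto\xi$. The lower limit of the right-hand side is then at least
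$2\|\xi\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By Lemma~\ref{lem1}(ii), $J$ is weakly continuous on $\cR$. Apply
Lemma~\ref{lemkey} with $\Phi=J$ and $P=0$ to obtain $\bar\mu$, $\mu_k$ and
$\gamma_k$. By Lemma~\ref{lem1}(i), there are $v_k\in\cU$ with
$F_{v_k}\wto\bar\mu$, and they form a minimizing sequence. By
Lemma~\ref{lem1}(iii), there is a (PS) sequence $\{u_k\}$ at the level $C$ with
$F_{u_k}\wto\bar\mu$. It satisfies (a), (b) and (c) of Definition~\ref{def1}.

If the coercive (PS)-type condition holds at $C$, then $z_{u_k}\to z_u$ for some
$u\in\cU$. Hence $J(u)=\lim J(u_k)=C$.
\end{proof}

The remaining proofs rest on three further lemmas. The first computes the
variations.

\begin{lemma}\label{lemvar}
Assume (B).
\begin{itemize}
\item[(i)] The set $\cO$ is closed in $\HH$. The elements of $\cR$ are $C^2$ in
$x$ for a.e.\ $t$, with uniformly bounded derivatives up to order two.
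\item[(ii)] Let $\Theta\in C^1(\RR^{n+1})$, $\Phi(\nu)=\Theta(z_\nu(T))$,
$\mu\in\cR$ and $\psi=\nabla\Theta(z_\mu(T))$. Then
$\delta_\Phi(\mu)=\delta(\mu,\psi)$, and $Q_\Phi(\mu;\xi)=q_{\mu,\psi}(\xi)$ for
all $\xi\in\cT(\mu)$ with $D_\mu\xi=0$.
\item[(iii)] There is $L_0$ such that
$|q_{\mu,\psi}(\phi\eta)|\le L_0|\psi|\,\|\phi\|_{L^1}^2$ for all $\mu\in\cR$,
$\psi\in\RR^{n+1}$, $\eta\in\cR-\cR$ and $\phi\in L^\infty(0,T)$.
\end{itemize}
\end{lemma}

\begin{proof}
For a.e.\ $t$, the set $\{F(t,\cdot,v)\mid v\in U\}$ is compact in
$C^2(B;\RR^{n+1})$. A limit of elements of $\cO$ takes its value in this set for
a.e.\ $t$, so it belongs to $\cO$ by Filippov's selection lemma. The closed
convex hull of this set in $C^2$ is compact, hence closed in $\VV$. Together with
\eqref{ptw}, this proves (i).

Suppose that $\mu+s\xi\in\cR$ for small $s>0$. By (i) and Gronwall's inequality,
$x_{\mu+s\xi}=x_\mu+sX_\xi+O(s^2)$ uniformly. Insert this into \eqref{incr}, and
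use Taylor's formula and dominated convergence. For every $\psi\in\RR^{n+1}$ we
get
\[
\psi\cdot\big(z_{\mu+s\xi}(T)-z_\mu(T)\big)
=-s\int_0^TH^\xi(t,x_\mu)\,dt+\frac{s^2}2q_{\mu,\psi}(\xi)+o(s^2).
\]
This shows that $D_\mu$ is well defined and linear, and it gives the formula for
$\delta_\Phi$. If $\xi\in\cT(\mu)$ and $D_\mu\xi=0$, then
$z_{\mu\pm s\xi}(T)-z_\mu(T)=O(s^2)$. For $\psi=\nabla\Theta(z_\mu(T))$ it follows
that $\Phi(\mu\pm s\xi)-\Phi(\mu)=\frac{s^2}2q_{\mu,\psi}(\xi)+o(s^2)$. This
proves (ii).

Finally, Gronwall's inequality bounds $\sup|p|$ by a constant times $|\psi|$, and
$\sup|X_{\phi\eta}|$ by a constant times $\|\phi\|_{L^1}$. So (iii) follows from
\eqref{q} and (i).
\end{proof}

The second lemma shows that two-sided directions persist near a non-ordinary
relaxed control. This is where the norm convergence in Lemma~\ref{lemkey} is
needed.

\begin{lemma}\label{lemdir}
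Assume (B). Let $\mu_k\in\cR$ converge in norm to $\bar\mu\notin\cO$. Then, along
a subsequence, there are $\eta_k$ with $\mu_k\pm\eta_k\in\cR$ and
$\eta_k\wto\eta\ne0$.
\end{lemma}

\begin{proof}
Write $\|\xi\|_1=\int_0^T|\xi(t)|_\VV\,dt$. The set $\cO$ is closed, and
$\|\xi\|^2\le(\operatorname{diam}\cK)\|\xi\|_1$ on $\cR-\cR$. So there is
$\rho>0$ such that $\|F_u-\bar\mu\|_1\ge3\rho$ for all $u\in\cU$. Since $\cK-\cK$
is compact, there are orthonormal vectors $e_1,\dots,e_r\in\VV$ such that
\begin{equation}\label{fin}
|y|_\VV\le\sum_{l=1}^r|\langle y,e_l\rangle_\VV|+\frac\rho T
\qquad\text{for all }y\in\cK-\cK .
\end{equation}
We claim that, for each $\mu\in\cR$ with $\|\mu-\bar\mu\|_1<\rho$, there are $l$
and $\eta$ such that
\begin{equation}\label{claim}
\mu\pm\eta\in\cR,\qquad\int_0^T\langle\eta(t),e_l\rangle_\VV\,dt\ge\frac\rho{2r}.
\end{equation}

First let $\mu=\sum_j\alpha_jF_{u_j}$ be a finite convex combination. We have
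$\|F_{u_j}-\mu\|_1\ge2\rho$ for each $j$. By \eqref{fin}, there is $l$ with
\[
\sum_j\alpha_j\int_0^T|\langle F_{u_j}-\mu,e_l\rangle_\VV|\,dt\ge\frac\rho r .
\]
Let $\sigma_j(t)$ be the sign of $\langle F_{u_j}(t)-\mu(t),e_l\rangle_\VV$, and
put
\[
\bar\sigma=\sum_j\alpha_j\sigma_j,\qquad
\eta=\frac12\sum_j\alpha_j\sigma_j(F_{u_j}-\mu).
\]
The inequality in \eqref{claim} holds. Moreover,
\[
\mu\pm\eta=\sum_j\alpha_j\Big(1\pm\frac{\sigma_j-\bar\sigma}2\Big)F_{u_j},
\]
and these weights are nonnegative with sum $1$. So $\mu\pm\eta\in\cR$ by
Lemma~\ref{lem1}(i).

A general $\mu$ is a norm limit of finite convex combinations. Along a
subsequence, the corresponding index $l$ is constant and the corresponding
directions converge weakly. Both parts of \eqref{claim} pass to the limit, which
proves the claim. Now apply the claim to $\mu_k$ for large $k$, and extract a
subsequence in the same way. The inequality in \eqref{claim} shows that the weak
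limit is not zero.
\end{proof}

The third lemma shows that coercivity is incompatible with a bound of the form
\eqref{H}.

\begin{lemma}\label{lemno}
Assume (B). Let $\mu_k\in\cR$, $\psi_k\in\RR^{n+1}$ and $\gamma_k>0$, and let $P$
be a finite-rank orthogonal projection. Suppose that \eqref{coer} holds, along
every subsequence, for directions $\xi_k\in\ker P$. Then there is no subsequence
with $M$, $N$, $L$ and $\eta_k^j\in\cT(\mu_k)$ such that $\eta_k^j\wto\eta^j$,
$\eta^1\ne0$, and
\begin{equation}\label{dom}
\sum_{j=1}^Mq_{\mu_k,\psi_k}(\phi\eta_k^j)\le L\gamma_k\|\phi\|_{L^1}^2
\end{equation}
on a subspace $W_k\subset L^\infty(0,T)$ of codimension at most $N$.
\end{lemma}

\begin{proof}
Suppose that there is one. Choose $\beta>0$ and a set $E$ of positive measure on
which $|\eta^1(t)|_\VV\ge\beta$. Shrinking $E$, we may assume that
$L|E|<\beta^2$. Let $W\subset L^\infty(0,T)$ be a space of functions vanishing
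outside $E$, of dimension
\[
N+M(n+1+\operatorname{rank}P)+1 .
\]
By counting dimensions, we find $\phi_k\in W\cap W_k$ such that
$\|\phi_k\|_{L^2}=1$ and
\[
D_{\mu_k}(\phi_k\eta_k^j)=0,\qquad P(\phi_k\eta_k^j)=0\qquad(1\le j\le M).
\]
As $W$ is finite-dimensional, a subsequence of $\phi_k$ converges in $L^\infty$
to some $\phi\in W$ with $\|\phi\|_{L^2}=1$. Then
$\phi_k\eta_k^j\wto\phi\eta^j$, and \eqref{coer} gives
\[
\liminf_k\frac1{\gamma_k}\sum_{j=1}^Mq_{\mu_k,\psi_k}(\phi_k\eta_k^j)
\ge\sum_{j=1}^M\|\phi\eta^j\|^2\ge\beta^2 .
\]
By \eqref{dom} and the Cauchy--Schwarz inequality, the left-hand side is at most
$L|E|<\beta^2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We prove the following statement, which gives the theorem when $P=0$.
\begin{itemize}
\item[$(*)$] Assume (B). Let $\nu_0\in\cR$ with $J(\nu_0)=C$, let $\epsilon>0$,
and let $P$ be a finite-rank orthogonal projection. Then there is $\bar\mu\in\cR$
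with $J(\bar\mu)=C$ and $\|P(\bar\mu-\nu_0)\|\le\epsilon$, which either is
ordinary or is the limit of a (PS) sequence with multipliers that is coercive for
directions in $\ker P$.
\end{itemize}

\emph{Step 1.} The function $\Phi(\nu)=\operatorname{dist}(z_\nu(T),S)^2$ is
weakly continuous on $\cR$, and its minimizers are exactly the relaxed controls
of cost $C$. Let $\bar\mu$, $\mu_k$ and $\gamma_k$ be given by
Lemma~\ref{lemkey}. We may assume that $\bar\mu\notin\cO$.

Let $\hat z_k$ be a point of $S$ nearest to $z_{\mu_k}(T)$, and put
$\psi_k=2(z_{\mu_k}(T)-\hat z_k)$. Then $\psi_k$ is normal to $S$ at $\hat z_k$,
and $\hat z_k\to z_{\bar\mu}(T)$. The function
$\Phi_k(\nu)=|z_\nu(T)-\hat z_k|^2$ satisfies $\Phi_k\ge\Phi$, with equality at
$\mu_k$. Therefore
\[
\delta_{\Phi_k}(\mu_k)\le\delta_\Phi(\mu_k),\qquad
Q_{\Phi_k}(\mu_k;\cdot)\ge Q_\Phi(\mu_k;\cdot).
\]
By Lemma~\ref{lemvar}(ii), $\delta(\mu_k,\psi_k)/\gamma_k$ is bounded, and
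\eqref{coer} holds for directions in $\ker P$.

\emph{Step 2.} We show that $|\psi_k|/\gamma_k\to+\infty$. If not,
$|\psi_k|/\gamma_k$ is bounded along a subsequence. Take the directions $\eta_k$
of Lemma~\ref{lemdir} for this subsequence. By Lemma~\ref{lemvar}(iii), they
satisfy \eqref{dom} with $M=1$ and $N=0$. This contradicts Lemma~\ref{lemno}.

Both $\delta(\mu,\psi)$ and $q_{\mu,\psi}$ are positively homogeneous of degree
one in $\psi$. For large $k$, we may thus replace $\psi_k$ by $\psi_k/|\psi_k|$
and $\gamma_k$ by $\gamma_k/|\psi_k|$. The latter numbers tend to zero, and hence
so do the defects. This proves $(*)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop1}]
\emph{Step 1.} Consider a (PS) sequence with multipliers that is coercive for
directions in $\ker P$, where $P$ has finite rank. Since
$\delta(\mu_k,\psi_k)/\gamma_k$ is bounded, \eqref{H} implies \eqref{dom} with
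another constant. By (H) and Lemma~\ref{lemno}, the limit of the sequence is
ordinary.

Let $\nu_0$ be a relaxed minimizer. Apply $(*)$ with $P=\Pi_j$ and
$\epsilon=1/j$. We obtain $u_j\in\cU$ with $J(u_j)=C$ and
$\|\Pi_j(F_{u_j}-\nu_0)\|\le1/j$. As $\cR$ is bounded, $F_{u_j}\wto\nu_0$.

\emph{Step 2.} Let $h$ be $C^1$, and let $\{u_k\}$ be a coercive (PS) sequence at
the level $C$, with $\bar\mu$, $\mu_k$ and $\gamma_k$ as in
Definition~\ref{def1}. Then $J(\bar\mu)=C$. The vector
$\psi_k=(\nabla h(x_{\mu_k}(T)),1)$ is normal to $S$ at
$\big(x_{\mu_k}(T),\,C-h(x_{\mu_k}(T))\big)$, and these points tend to
$z_{\bar\mu}(T)$. By Lemma~\ref{lemvar}(ii), $\{(\mu_k,\psi_k/|\psi_k|)\}$ is a
coercive (PS) sequence with multipliers, with the numbers $\gamma_k/|\psi_k|$. By
Step~1, $\bar\mu=F_u$ for some $u\in\cU$. Hence $z_{u_k}\to z_u$.

\emph{Step 3.} Suppose that the positive index of $q_k=q_{\mu_k,\psi_k}$ on
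$\cT(\mu_k)$ is at most $N$. Take a subspace of maximal dimension on which $q_k$
is positive definite. Its $q_k$-orthogonal complement $Y_k$ has codimension at
most $N$, and $q_k\le0$ on $Y_k$. With $\eta_k$ from Lemma~\ref{lemdir}, the
space $\{\phi\mid\phi\eta_k\in Y_k\}$ has codimension at most $N$ in
$L^\infty(0,T)$. On this space \eqref{H} holds with $M=1$ and $L=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
In Steps 1--3 we assume (ii) and prove (i). Step 4 gives the converse.

\emph{Step 1.} We modify the problem. Fix $\bar\ell>\max\ell$, and replace $U$ by
the compact set
\[
\widetilde U=\{(v,\sigma)\mid v\in U,\ \ell(v)\le\sigma\le\bar\ell\}.
\]
Replace the running cost by $g+\sigma$, and add a state $w\in\CC^m$ with
$\dot w=v$, $w(0)=0$, on which the cost does not depend. Assumption (B) still
holds. By Lemma~\ref{lem1}(i), the relaxed controls now correspond to the
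measurable maps $(y,\sigma)$ with values in
\[
\Omega=\co\widetilde U=\{(y,\sigma)\mid y\in\co U,\ \ell^{**}(y)\le\sigma\le\bar\ell\}.
\]
Because of the added state, this correspondence is affine and bi-Lipschitz from
$L^2$ into $\HH$. In both problems the best choice of $\sigma$ for a given $y$ is
$\ell^{**}(y)$, so the relaxed minimum $C$ is unchanged. If an ordinary control
$(u,\sigma)$ has cost $C$, then $u$ has cost at most $C$, hence exactly $C$, in
the original problem. It is therefore enough to verify (H) for the modified
problem.

\emph{Step 2.} We construct the directions. Let
$(y,\sigma)\in\Omega\setminus\widetilde U$. Then $y$ is not a contact point. We
claim that there are a unit vector $(e,c)\in\CC^m\times\CC$ and $\rho>0$ such
that
\begin{equation}\label{disc}
\big(y+\zeta e,\ \sigma+\re(\zeta c)\big)\in\Omega\qquad\text{for all }|\zeta|\le\rho .
\end{equation}
Indeed, on the disc given by (ii) we have
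$\ell^{**}(y+\zeta e)=\ell^{**}(y)+\re(\zeta c)$ for some $c\in\CC$. If
$\sigma<\bar\ell$, use this $c$ and a small $\rho$. If $\sigma=\bar\ell$, use
$c=0$. Then normalize $(e,c)$.

Now take a (PS) sequence with multipliers whose limit is not ordinary, and let
$\mu_k$ correspond to $(y_k,\sigma_k)$. These maps converge in $L^2$, and
$\widetilde U$ is closed. So there is $\epsilon>0$ such that, for large $k$,
$(y_k,\sigma_k)\notin\widetilde U$ on a set of measure at least $2\epsilon$. For
fixed $\rho$, the set of all $(y,\sigma,e,c)$ with $|(e,c)|=1$ that satisfy
\eqref{disc} is compact. By measurable selection, there are $\rho_k>0$, sets
$E_k$ with $|E_k|\ge\epsilon$, and measurable unit vectors $(e_k(t),c_k(t))$ such
that \eqref{disc} holds at $(y_k(t),\sigma_k(t))$ with $\rho=\rho_k$ for
$t\in E_k$.

Property \eqref{disc} is preserved when $(e,c)$ is multiplied by a complex number
of modulus one. After passing to a subsequence and to subsets of $E_k$ of measure
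at least $\epsilon/(m+1)$, we may thus assume that one fixed coordinate of
$(e_k,c_k)$ is real and at least $(m+1)^{-1/2}$ on $E_k$. Set $(e_k,c_k)=0$
outside $E_k$. Let $\eta_k^1$ and $\eta_k^2$ correspond to the variations
\[
(e_k,\re c_k)\qquad\text{and}\qquad(ie_k,\re(ic_k))
\]
of $(y_k,\sigma_k)$. Both belong to $\cT(\mu_k)$ by \eqref{disc}. They are
bounded, so they converge weakly along a subsequence. The limit of $\eta_k^1$ is
not zero, because the integral of the chosen coordinate is bounded below by a
positive constant.

\emph{Step 3.} We verify \eqref{H}. By Lemma~\ref{lem1}, $x_{\mu_k}$ is a uniform
limit of ordinary states. Hence $f_{\mu_k}$ and $G=f_{\eta_k^1}$ are holomorphic
in the state near it, and $f_{\eta_k^2}=iG$. For real $\phi$, put
$X=X_{\phi\eta_k^1}$. The linearized equation is complex linear, so
$X_{\phi\eta_k^2}=iX$. Holomorphy also gives
\[
\nabla_x^2f_{\mu_k}(iX,iX)=-\nabla_x^2f_{\mu_k}(X,X),\qquad
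\nabla_x(iG)(iX)=-\nabla_xG\,X .
\]
The functions $f^0_{\eta_k^j}$ do not depend on the state. Thus all terms
containing $p$ cancel when we add the two expressions \eqref{q}, and
\[
\sum_{j=1}^2q_{\mu_k,\psi_k}(\phi\eta_k^j)
=\lambda_k\int_0^T\big[\nabla_x^2g(X,X)+\nabla_x^2g(iX,iX)\big]dt\le0,
\]
by \eqref{psh} and $\lambda_k\ge0$. So (H) holds, and Proposition~\ref{prop1}
gives (i).

\emph{Step 4.} Suppose that (ii) fails at $y$. Let $\Gamma_0$ be the face of
$\Gamma$ whose relative interior contains $(y,\ell^{**}(y))$. This face lies in
the graph of $\ell^{**}$. Indeed, each of its points occurs with positive weight
in a convex combination of points of $\Gamma$ equal to $(y,\ell^{**}(y))$, so its
last coordinate cannot be lowered within $\Gamma$.

Let $W\subset\CC^m$ be the real linear span of
$\{y'-y\mid(y',\sigma')\in\Gamma_0\}$. A neighborhood of $y$ in $y+W$ lies in
$\co U$, and $\ell^{**}$ is affine there. Since (ii) fails, $W\cap iW=\{0\}$. A
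real basis of $W$ is therefore linearly independent over $\CC$. Extend it to a
complex basis of $\CC^m$, and let $\beta(w)$ be the sum of the squares of the
coordinates of $w$ in this basis. Then $\beta$ is a holomorphic polynomial, and
it is real and positive on $W\setminus\{0\}$. Consider the problem
\[
\dot w=u-y,\qquad\dot\omega=\beta(w),\qquad(w,\omega)(0)=(w,\omega)(T)=0,
\]
with cost $\int_0^T\ell(u)\,dt$. After cutting off $\beta$ outside a large ball,
this is a holomorphic problem over $(U,\ell)$.

A feasible relaxed control corresponds to a map into $\Gamma$ whose first
component has mean $y$. Its cost is therefore at least $T\ell^{**}(y)$, and the
constant map $(y,\ell^{**}(y))$ attains this value. Suppose that some $u\in\cU$
attains it too. Then the mean of $(u,\ell(u))$ lies in the face $\Gamma_0$, so
$(u(t),\ell(u(t)))\in\Gamma_0$ for a.e.\ $t$. Hence $w(t)\in W$ for all $t$, and
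$\omega(T)=0$ forces $w\equiv0$. Thus $u=y$ a.e.\ and $\ell(y)=\ell^{**}(y)$.
This makes $y$ a contact point, contrary to its choice. So (i) fails.
\end{proof}

\end{document}
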